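\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
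\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Mb}{\bs{M}}
\newcommand{\Nb}{\bs{N}}
\newcommand{\db}{\bs{d}}
\newcommand{\hb}{\bs{h}}
\newcommand{\ub}{\bs{u}}
\newcommand{\wb}{\bs{w}}
\newcommand{\xb}{\bs{x}}
\newcommand{\yb}{\bs{y}}
\newcommand{\zb}{\bs{z}}
\newcommand{\etab}{\bs{\eta}}
\newcommand{\interior}{\mathrm{int}}
\DeclareMathOperator{\sgn}{sgn}

\title{\vspace{-2mm}\bf Shallow neural networks with the fewest possible channels\\ for optimal value functions in MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{\textit{Abstract}.} {\bf The optimal value function in linear MPC is piecewise quadratic. For one-dimensional states, it is known to equal a ReLU network with one hidden layer and quadratic monomials as inputs. We extend this result to every state dimension $n$ using maxout neurons, of which the ReLU is the case with two channels. Earlier results yield $n+1$ channels. We prove that $\lceil n/2\rceil+1$ channels suffice for every differentiable value function on a bounded domain, and that $\max\{2,n\}$ channels always suffice up to a piecewise affine remainder. Both numbers are optimal, even if arbitrary smooth inputs are allowed. In particular, the ReLU result extends to $n=2$, with a width linear in the number of regions, and to no larger $n$.}

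\section{Introduction}

Learned value functions are an attractive way to lower the online cost of model predictive control (MPC). Their quality depends on the family of functions in which one learns. For linear systems with quadratic costs and polyhedral constraints, the optimal value function (OVF) is piecewise quadratic (PWQ) on a polyhedral partition \cite{Bemporad2002}. It is thus natural to ask for the simplest artificial neural networks (ANN) that contain the OVF exactly.

Teichrib and Schulze Darup \cite{TSD2021} answered this question for the state dimension $n=1$. They feed $x$ and $x^2$ into one hidden layer of rectified linear units (ReLU). For an OVF with $s$ bounded regions, $s$ neurons leave a piecewise affine (PWA) remainder \cite[Thm.~1]{TSD2021}, and $2s$ neurons leave none. They left open whether such a layer exists for $n>1$.

Exact representations for general $n$ have since been found with richer networks. The same authors derived maxout and ReLU topologies for all continuous PWQ functions, with the quadratic monomials as inputs \cite{TSD2025}; see \cite{LaiLim} for max-min formulas for general splines. Two hidden ReLU layers are enough for such networks by the theorem of Brunck et al.\ \cite{Brunck2026}. With one hidden layer, the decisive quantity is the number of channels, i.e., of arguments of each maximum. The best bound known to us is $n+1$. It follows from a theorem of Hu and Xu \cite{HuXu2026}, as we recall in Section~\ref{subsec:known}, and it equals the optimal number for PWA functions \cite{WangSun,Hertrich2023,KMPS}. The results in \cite[Sect.~6.2]{HuXu2026} also exclude one ReLU layer on quadratic monomials for a nondifferentiable PWQ function of three variables. However, the OVF of a nondegenerate MPC problem is differentiable.

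The main contribution of this paper is to show that $\lceil n/2\rceil+1$ channels suffice for every differentiable PWQ function on a polytope. The known bound is thus roughly halved. Without differentiability, $\max\{2,n\}$ channels suffice up to a PWA remainder. Explicit MPC problems show that neither number can be lowered. For $n=2$, we obtain ReLU networks of width at most $9s$, or $12s$ for an exact description in the differentiable case. This settles for which $n$ the problem posed in \cite{TSD2021} is always solvable. The saving is possible because the difference of two quadratic channels can vanish on two hyperplanes. The difficulty is that most differences vanish on curved surfaces, and the resulting kinks have to cancel.

Section~\ref{sec:background} provides the background. Section~\ref{sec:main} contains the main theorem, its proof, the consequences for MPC, and the lower bounds. Two examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}.

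\section{Preliminaries and background}
\label{sec:background}

\subsection{Neural networks with maxout activation}

An ANN with one hidden layer of $w$ maxout neurons \cite{Goodfellow2013} with $p$ \emph{channels} has the form
\begin{equation}
\label{eq:ANN}
\Phi(\bs\xi)=c_0+\sum_{i=1}^{w}c_i\max_{1\leq j\leq p}\big(\wb_{ij}^\top\bs\xi+a_{ij}\big).
\end{equation}
Write $(a)_+:=\max\{0,a\}$. Since $\max\{a,b\}=(a-b)_++(b)_+-(-b)_+$, the case $p=2$ describes the same functions as one hidden ReLU layer. Let $\hb_2(\xb)$ list the monomials of degrees one and two in $\xb\in\R^n$. Then the functions $\Phi(\hb_2(\xb))$ are the linear combinations of maxima of $p$ polynomials of degree at most two. This class is preserved by affine substitutions.

\subsection{Model predictive control and its value function}

We consider the optimal control problem (OCP)
\begin{align}
\label{eq:OCP}
V_N(\xb):=\min\;&\hat\xb_N^\top\bs P\hat\xb_N+\sum_{i=0}^{N-1}\ell(\hat\xb_i,\hat\ub_i)\\
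\nonumber
\text{s.t. }\;&\hat\xb_0=\xb,\quad \hat\xb_{i+1}=\bs A\hat\xb_i+\bs B\hat\ub_i,\\
\nonumber
&(\hat\xb_i,\hat\ub_i)\in\Xc\times\Uc\;\;(i<N),\quad\hat\xb_N\in\Tc
\end{align}
with $n$ states, $m$ inputs, polyhedral constraints, and $\ell(\xb,\ub):=\xb^\top\bs Q\xb+\ub^\top\bs R\ub$, where $\bs P,\bs Q\succeq0$ and $\bs R\succ0$. The OVF $V_N$ is continuous, convex, and PWQ \cite{Bemporad2002}. It is continuously differentiable in the interior of the feasible set if the OCP is nondegenerate, i.e., if the active constraints are always linearly independent \cite[Ch.~6]{Borrelli2017}. The Q-function is
\begin{equation}
\label{eq:Qfun}
Q_N(\xb,\ub):=\ell(\xb,\ub)+V_{N-1}(\bs A\xb+\bs B\ub).
\end{equation}

As in \cite[Thm.~1]{TSD2021}, we work on bounded domains. Throughout, $\Fc\subset\R^n$ is a full-dimensional polytope, divided into $s$ full-dimensional polytopes (the regions) with disjoint interiors. The function $V:\Fc\to\R$ is continuous and, on each region, a polynomial of degree at most two. For $V=V_N$, the set $\Fc$ is the feasible set or a polytope inside it. We write $V'(\xb;\db)$ for the one-sided derivative at $\xb$ in the direction~$\db$.

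\subsection{Known representations by maxima}
\label{subsec:known}

We call a function \emph{piecewise linear} (PL) if it is continuous, PWA, and positively homogeneous. It has \emph{order at most $k$} if it is a linear combination of maxima of $k+1$ linear forms. Let $\Ec$ be the space of linear forms on $\R^n$. A \emph{function of} a subspace $W\subseteq\Ec$ depends on $\xb$ only through the forms in $W$. By the theorem of Wang and Sun \cite{WangSun}, every PL function of $W$ has order at most $\dim W$.

Hu and Xu \cite[Thm.~5.1 and Lem.~2.2]{HuXu2026} proved that $V$ is a linear combination of functions $g$ and $g^2$, where $g=\max\{a_0,\dots,a_n\}$ with affine $a_j$. On $\Fc$, we have $(g+c)^2=\max_j(a_j+c)^2$ for large $c$. This gives the bound of $n+1$ channels quoted above. We do not use it below.

\section{Tailored networks for any state dimension}
\label{sec:main}

\subsection{Problem specification and main result}

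For $p=2$, the following is Problem~1 of \cite{TSD2021}.

\begin{prob}
\label{prob:V}
Find an ANN \eqref{eq:ANN} with $p$ channels and an input mapping $\hb$ for which $\Delta V(\xb):=V(\xb)-\Phi(\hb(\xb))$ is PWA on~$\Fc$.
\end{prob}

Our main result tells exactly when we can even achieve $\Delta V=0$ with $\hb=\hb_2$, provided that $p\geq n/2+1$.

\begin{thm}
\label{thm:main}
Let $k\geq n/2$ be an integer. Then $V(\xb)=\Phi(\hb_2(\xb))$ holds on $\Fc$ for some ANN \eqref{eq:ANN} with $p=k+1$ channels if and only if $V'(\xb;\cdot)$ has order at most $k$ for every $\xb\in\interior(\Fc)$. In particular, $\lceil n/2\rceil+1$ channels suffice if $V$ is differentiable in $\interior(\Fc)$.
\end{thm}

The proof has two parts. In Section~\ref{subsec:products}, we decompose $V$ into products of two maxima of $k+1$ affine functions. In Section~\ref{subsec:network}, we realize such a product with only $k+1$ channels. The next two subsections provide tools for both parts.

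\subsection{Symbols of piecewise polynomial functions}
\label{subsec:symbols}

We identify functions that agree almost everywhere. For a nonconstant affine function $a$, the \emph{step} $H(a)$ is the indicator of $\{a>0\}$. Suppose that $\sum_i\lambda_ia_i\geq0$ holds on some set, with $\bs\lambda\neq\bs0$. On that set, $\prod_iH(a_i)$ can be \emph{shortened}, i.e., written as a combination of products of fewer of these steps. Indeed, by $H(-a)=1-H(a)$, we may change signs so that all $\lambda_i\leq0$, and then the product vanishes. This applies if the $a_i$ have dependent gradients. By separation, it also applies on a convex set that contains no common zero of the~$a_i$.

Let $W\subseteq\Ec$ be a subspace of dimension $d$. A function is \emph{$W$-conical} if it is a combination, with polynomial coefficients, of products of steps $H(a)$ with $a\in W$. Products of at most $d$ steps always suffice. We call the function \emph{short} if products of fewer than $d$ steps suffice.

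To compute modulo short functions, we use the Orlik--Solomon algebra $\Oc$ \cite[Ch.~3]{OrlikTerao}. Take the real exterior algebra on generators $e_a$, $a\in\Ec\setminus\{0\}$, where $e_{ca}=e_a$ for $c\neq0$. Let $\partial$ be the graded derivation with $\partial e_a=1$, so that $\partial^2=0$. Then $\Oc$ is the quotient by the ideal generated by $e_{a_1}\cdots e_{a_j}$ and $\partial(e_{a_1}\cdots e_{a_j})$ for all dependent $a_1,\dots,a_j$. It is the direct sum of spaces $\Oc_W$, where $\Oc_W$ is spanned by the monomials of the bases of $W$. The relations in $\Oc_W$ are $\partial(e_{a_0}\cdots e_{a_d})=0$ for $a_0,\dots,a_d$ spanning $W$, with dependent monomials omitted. For $0\neq a\in W$ and $\omega\in\R[\xb]\otimes\Oc_W$, we have $e_a\omega=0$ and hence $\omega=e_a\partial\omega$. Thus,
\begin{equation}
\label{eq:inj}
\partial\text{ is injective on }\R[\xb]\otimes\Oc_W\text{ if }W\neq0.
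\end{equation}

Fix an orientation of every $W$, and let $\sgn(a_1,\dots,a_d)$ be the sign of a basis. For a $W$-conical $f$ and $\wb\in\R^n$, let $f_{\wb}$ arise by freezing each step $H(a)$ with $a(\wb)\neq0$ at its value in $\wb$. This is the unique $U$-conical function that equals $f$ near $\wb$, where $U=\{a\in W\,|\,a(\wb)=0\}$. It is continuous if $f$ is. For each hyperplane $U$ of $W$, choose such a $\wb=\wb(U)$ with the following sign: a form that is positive at $\wb$, followed by a positive basis of $U$, is a positive basis of $W$. The next lemma is a version of the correspondence of Varchenko and Gelfand \cite{VG1987}.

\begin{lem}
\label{lem:symbol}
There is an $\R[\xb]$-linear map $f\mapsto[f]_W$ from the $W$-conical functions onto $\R[\xb]\otimes\Oc_W$ whose kernel consists of the short functions and which satisfies
$$
[H(a_1)\cdots H(a_d)]_W=\sgn(a_1,\dots,a_d)\,e_{a_1}\cdots e_{a_d}
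$$
for all bases of $W$. With $U$ ranging over the hyperplanes of~$W$,
\begin{equation}
\label{eq:boundary}
\partial[f]_W=\sum\nolimits_U\big[f_{\wb(U)}-f_{-\wb(U)}\big]_U.
\end{equation}
\end{lem}

\begin{proof}
It suffices to treat constant coefficients. We construct the inverse map, which sends $e_{a_1}\cdots e_{a_d}$ to $\sgn(a_1,\dots,a_d)\prod_iH(a_i)$ modulo short functions. This expression is alternating and unaffected by rescaling an~$a_i$. Let $a_0,\dots,a_d$ span $W$. After sign changes, their dependency reads $\sum_{i\in S}\lambda_ia_i=0$ with $\lambda_i>0$. Omitting $a_i$ leaves a basis exactly for $i\in S$, and $(-1)^i$ times its sign is independent of $i$ by Cramer's rule. Both $\prod_{i\in S}H(a_i)$ and $\prod_{i\in S}(1-H(a_i))$ vanish. Expanding the latter shows that $\sum_{i\in S}\prod_{j\neq i}H(a_j)$ is short. Hence, the map is well defined, and it is clearly onto.

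The operation $f\mapsto f_{\wb}-f_{-\wb}$ sends short $W$-conical functions to short $U$-conical ones. It sends the product of the steps of a basis to a short function unless exactly one $a_i$ lies outside $U$. In that case, it gives $\sgn(a_i(\wb))\prod_{j\neq i}H(a_j)$. By our choice of $\wb(U)$, this matches the term of $\partial(e_{a_1}\cdots e_{a_d})$ that omits $e_{a_i}$. So, if $\omega$ is mapped to a short function, then so is each component of $\partial\omega$. Induction on $d$ and \eqref{eq:inj} prove injectivity, and \eqref{eq:boundary} follows.
\end{proof}

We call $[f]_W$ the \emph{symbol} of $f$. If $W=U\oplus U'$, then $[fg]_W=\pm[f]_U[g]_{U'}$ for $U$-conical $f$ and $U'$-conical $g$. Symbols reduce global representations to local ones. A similar reduction for PWA functions appears in \cite{KPS}.

\begin{lem}
\label{lem:local}
Let $\Gc\subseteq\Kc$ be vector spaces of piecewise polynomial functions with finite polyhedral partitions on an open convex set. Assume the following: whenever $f\in\Kc$ and $f(\xb^\ast+\cdot)$ equals a $W$-conical function $f^\ast$ near $\bs0$, there is a $g\in\Gc$ such that $g(\xb^\ast+\cdot)$ is $W$-conical with symbol $[f^\ast]_W$. Then $\Gc=\Kc$.
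\end{lem}

\begin{proof}
Write $f\in\Kc$ as a polynomial combination of products of at most $d$ steps. We use induction on $d$, where $d=0$ is the assumption for $W=0$. After shortening, the hyperplanes of each product of $d$ steps intersect in an affine subspace $X$ of codimension $d$ that meets the domain. Let $f_X$ collect the terms belonging to $X$, and let $W$ consist of the linear forms that are constant on $X$. Choose a point $\xb^\ast\in X$ of the domain that avoids all occurring hyperplanes not containing $X$. Near $\xb^\ast$, all terms outside $f_X$ have fewer than $d$ nonconstant steps. Hence, the assumption provides a $g_X\in\Gc$ with the same symbol as $f_X$. By Lemma~\ref{lem:symbol}, $f-\sum_Xg_X\in\Kc$ needs fewer than $d$ steps per product.
\end{proof}

Choose linear coordinates $(\yb,\zb)$ such that the entries of $\yb$ form a basis of $W$. Sorting the pieces of a continuous $W$-conical function of degree at most two by their degrees in $\yb$ and $\zb$ gives
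\begin{equation}
\label{eq:germ}
f=q(\zb)+g_0(\yb)+\sum\nolimits_iz_ig_i(\yb)+\gamma(\yb).
\end{equation}
Here, $q$ is a polynomial, the $g_i$ are PL, and $\gamma$ is continuous and piecewise a quadratic form. The terms are continuous since they can be interpolated from values $f(\tau\yb,\zb)$ with $\tau>0$.

\subsection{Generators for PWA functions}

For $W\neq0$, let $L_W$ be the space of symbols $[g]_W$ of the PL functions $g$ of $W$. By \eqref{eq:boundary} and \eqref{eq:germ}, we obtain a chain complex $L(W)$ that has $W$ in degree zero and, in degree $d\geq1$, the sum of all $L_U$ with $U\subseteq W$ and $\dim U=d$. It is a real analogue of a complex of Lusztig \cite{Lusztig1974}. Fix an integer $r\geq1$, let $\delta_\eta g(\zeta):=g(\zeta+\eta)-2g(\zeta)+g(\zeta-\eta)$, and define
\begin{equation}
\label{eq:Omega}
\Omega_j(\zeta,\eta_1,\dots,\eta_j):=\sgn(\eta_1\cdots\eta_j)\,\delta_{\eta_1}^r\cdots\delta_{\eta_j}^r(\zeta)_+,
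\end{equation}
with $\Omega_0(\zeta)=(\zeta)_+$. These functions are PL because $\delta_0=0$. The proof of the following lemma adapts the homological argument of Brunck et al.\ \cite{Brunck2026}, including their doubling map, from first to higher differences.

\begin{lem}
\label{lem:generators}
The complex $L(W)$ is exact. Moreover, for every $r\geq1$, each continuous PWA function on $\R^n$ is a linear combination of functions $\Omega_j$ with $j<n$ and affine arguments.
\end{lem}

\begin{proof}
In this proof, all spaces are viewed over $\Q$.

\emph{An exact complex.} Let $\Q[W]$ be the group ring with basis $t^b$, $b\in W$, and let $\Ic$ be the ideal generated by all $t^b-1$. Recall that $t^b-1\mapsto b$ induces $\Ic/\Ic^2\cong W$. Put $\phi_v:=(t^v-2+t^{-v})^r\in\Ic^2$. Let $C(W)$ be the exterior algebra over $\Q[W]$ on generators $\epsilon_v$, $v\in W\setminus\{0\}$, with the graded derivation $\partial\epsilon_v=\phi_v$, and with its part of degree zero replaced by $\Ic^2$. The substitution
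$$
\psi:\quad t^b\mapsto t^{2b},\qquad\epsilon_v\mapsto(t^v+2+t^{-v})^r\epsilon_v
$$
is a chain map. We claim that the quotient complex $\bar C(W):=C(W)/(\psi-2)C(W)$ is exact.

Each chain lies in a subcomplex built in the same way from finitely many $v$ and the group that they generate. The ring is then a Laurent polynomial ring, and we now take $\Ic$ in this ring. On chains of degree $j$ with coefficients in $\Ic^i$, the map $\psi$ acts modulo $\Ic^{i+1}$ as multiplication by $2^{i+2rj}$. Since $i+2rj\geq2$ and $\bigcap_i\Ic^i=0$, the map $\psi-2$ is injective. For a cycle $c$, the chain $\phi_vc=\partial(\epsilon_vc)$ is a boundary, and the $\phi_v$ generate an ideal containing a power of $\Ic$. By the Artin--Rees lemma, every cycle with coefficients in a sufficiently high power of $\Ic$ is therefore a boundary. Thus, each homology class is annihilated by $\prod_{i=2}^{i_0}(\psi-2^i)$ for some $i_0$. Hence, $\psi-2$ is bijective on the homology of $C(W)$, and the long exact sequence proves the claim.

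\emph{A map to symbols.} Define $\theta(t^b):=b\otimes e_b$ for $b\neq0$, $\theta(1):=0$, and
$$
\rho(D\epsilon_{v_1}\cdots\epsilon_{v_j}):=e_{v_1}\cdots e_{v_j}\,\theta(D\phi_{v_1}\cdots\phi_{v_j})
$$
for coefficients $D$ in $\Q[W]$. For $D=t^b$, this is zero if $b,v_1,\dots,v_j$ are dependent. Otherwise, it is $\pm2^{-j}$ times the symbol of $\Omega_j(b,v_1,\dots,v_j)$. As $\partial\theta$ vanishes on $\Ic^2$, the map $\rho:C(W)\to L(W)$, which raises the degree by one, commutes with $\partial$. It descends to $\bar C(W)$ since $\rho\psi=2\rho$.

\emph{A right inverse.} For each line $U$, choose a $\Q$-basis and put $\Lambda(b\otimes e_b):=t^b-1$ for its elements $b$. The linear extension satisfies $\theta\Lambda=\mathrm{id}$ and sends the cycles of degree one in $L(W)$ to $\Ic^2$, and thus to $\bar C(W)$. We continue by induction on $\dim U\geq2$. For $\omega$ in a $\Q$-basis of $L_U$, the chain $\Lambda\partial\omega$ is a cycle of $\bar C(U)$. Choose $\Lambda\omega\in\bar C(U)$ with this boundary. Then $\rho\Lambda\omega\in L_U$ has the boundary $\partial\omega$, so it equals $\omega$ by~\eqref{eq:inj}.

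Now, a cycle $\omega$ of positive degree in $L(W)$ satisfies $\Lambda\omega=\partial c$ for some $c$, and hence $\omega=\partial\rho c$. Exactness in degree zero follows from $\partial(b\otimes e_b)=b$. Further, $\rho\Lambda=\mathrm{id}$ shows that $L_W$ is spanned by symbols of functions $\Omega_{\dim W-1}$ with arguments in $W$. As affine functions are combinations of $\Omega_0$, Lemma~\ref{lem:local} and \eqref{eq:germ} give the second statement.
\end{proof}

\subsection{Decomposition into products}
\label{subsec:products}

We call a continuous PWQ function \emph{admissible} if its directional derivatives at all interior points have order at most $k$. Admissible functions form a vector space. By the product rule, it contains every product of two maxima of $k+1$ affine functions.

\begin{lem}
\label{lem:decomposition}
If $k\geq n/2$, then every admissible $V$ is a linear combination of such products.
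\end{lem}

\begin{proof}
Suppose that $f$ in \eqref{eq:germ} is admissible near a point with $\yb=\bs0$. Its directional derivative at $(\bs0,\zb)$ is $g_0+\sum_iz_ig_i$ plus a linear form. Varying $\zb$ shows that all $g_i$ have order at most $k$. So $\gamma$ is admissible near $\yb=\bs0$ and, by homogeneity, everywhere. For $W\neq0$, let $K_W$ be the space of symbols $[\gamma]_W$ of all such admissible $\gamma$. By Lemma~\ref{lem:local}, it remains to show that each $\omega\in K_W$ is the symbol of a combination of products of two PL functions of $W$ of order at most $k$.

Let $L^k(W)$ be the part of $L(W)$ in degrees at most $k$. Accordingly, put $L^k_U:=L_U$ for $1\leq\dim U\leq k$, $L^k_U:=0$ for $\dim U>k$, and $L^k_0:=\Ec$. By Lemma~\ref{lem:generators}, $L^k(W)$ has homology only in degree $k$. By the K\"unneth formula,
$$
T(W):=L^k(W)\otimes_\R L^k(W)
$$
is exact in all degrees below $2k$. The multiplication $\mu:T(\Ec)\to\R[\xb]\otimes\Oc$ is a chain map. In degree $\dim W$, it sends $T(W)$ to symbols of the desired kind, because $\Oc_U\Oc_{U'}=0$ if $U\cap U'\neq0$. It thus suffices to show $K_W\subseteq\mu(T(W))$.

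A PL function of $U$ of order at most $k<\dim U$ is short: after a projection, all forms in its maxima lie in $U$, and each maximum needs at most $k$ steps per product. Applying the first paragraph to $\gamma_{\pm\wb(U)}$ in \eqref{eq:boundary} therefore yields
\begin{equation}
\label{eq:dK}
\partial K_W\subseteq\bigoplus\nolimits_U\big(K_U+W\cdot L_U^k\big)
\end{equation}
for $\dim W\geq2$. For a line $W$, we have $\partial K_W\subseteq W\cdot W$.

We construct a linear map $\Lambda$ from the spaces $K_W+\Ec\cdot L^k_W$ (with $K_0:=0$) to $T(\Ec)$ such that
\begin{equation}
\label{eq:lift}
\mu\Lambda=\mathrm{id},\qquad\partial\Lambda=\Lambda\partial,\qquad\Lambda(K_W)\subseteq T(W).
\end{equation}
First, put $\Lambda(a\alpha):=\frac12(a\otimes\alpha+\alpha\otimes a)$ for $a\in\Ec$ and $\alpha\in L^k_W$. For $W=0$, this is the symmetric tensor of a quadratic form. For $W\neq0$, it is well defined because multiplication is injective on $\Ec\otimes L_W$. This is clear for lines and follows in general by applying $\partial$, induction, and \eqref{eq:inj}. So far, \eqref{eq:lift} holds, since the coefficients of elements of $K_W$ are polynomials in $W$, so that $K_W\cap(\Ec\cdot L_W^k)\subseteq W\cdot L_W^k$.

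We extend $\Lambda$ by induction on $d=\dim W$. Let $\omega$ run through a basis of a complement of this intersection in $K_W$. By \eqref{eq:dK}, $\Lambda\partial\omega$ is defined and lies in $T(W)$. It is a cycle of degree $d-1<n\leq2k$. Choose $\Lambda\omega\in T(W)$ with this boundary. Then $\mu\Lambda\omega$ and $\omega$ have the same boundary and are equal by \eqref{eq:inj}. This establishes \eqref{eq:lift}.
\end{proof}

\subsection{Networks for products of two maxima}
\label{subsec:network}

We next build one network with $k+1$ channels whose curved kinks cancel. A square matrix is \emph{totally positive} if all its minors are positive. An example with rational entries is the Cauchy matrix $M_{ij}=1/(i+j)$. Call a matrix \emph{signed positive} if it becomes totally positive after sign changes of rows and columns. This class is closed under taking square submatrices. It is closed under inversion, since the inverse of a totally positive matrix becomes totally positive when multiplied entrywise by $(-1)^{i+j}$ \cite[Ch.~1]{Pinkus2010}. Hence, it is also closed under Schur complements, which are inverses of submatrices of the inverse.

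For a signed positive $\Mb\in\R^{k\times k}$, vectors $\yb,\zb\in\R^k$, and index sets $I,J$ of equal size, put $q_{IJ}:=\zb_J^\top(\Mb_{IJ})^{-1}\yb_I$, with $q_{\emptyset\emptyset}:=0$. For permutations $\sigma,\tau$ of $\{1,\dots,k\}$, let $q_i^{\sigma\tau}$ be $q_{IJ}$ for $I=\{\sigma(1),\dots,\sigma(i)\}$ and $J=\{\tau(1),\dots,\tau(i)\}$. Define
\begin{equation}
\label{eq:G}
G(\yb,\zb):=\sum_{\sigma,\tau}\sgn(\sigma)\sgn(\tau)\max_{0\leq i\leq k}q_i^{\sigma\tau}.
\end{equation}
This sum is modeled on a map on the tensor square of the Steinberg module in \cite{CRR2025}. The count of alternating signs below goes back to Fan \cite{Fan1952}. We split $\yb=(\zeta,\etab)$ and $\zb=(\zeta',\etab')$ with scalars $\zeta,\zeta'$. For generic $\etab,\etab'$, the \emph{mixed jump} of $G$ at a point $(\zeta,\zeta')$ is the alternating sum of the values of $\partial^2G/\partial\zeta\partial\zeta'$ in the four adjacent quadrants.

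\begin{lem}
\label{lem:G}
Let $k\geq2$ and let $\Mb$ be rational and totally positive. Then $G$ is bilinear on every product of chambers of two arrangements of rational linear hyperplanes, one in $\yb$ and one in $\zb$. Its mixed jump at $\zeta=\zeta'=0$, as a function of $(\etab,\etab')$, is a nonzero multiple of the indicator of two opposite orthants.
\end{lem}

\begin{proof}
Let $\chi(\yb)$ indicate that $(-1)^{i-1}y_i>0$ for all $i$. We first show that
$$
S_{\Mb}(\yb,\zb):=\sum_{\sigma,\tau}\sgn(\sigma)\sgn(\tau)\prod_{i=1}^k\mathbf 1\{q_i^{\sigma\tau}<0\}
$$
satisfies, for every $k\geq1$ and almost everywhere,
\begin{equation}
\label{eq:S}
S_{\Mb}=2^{k-1}\big(\chi(\yb)\chi(-\zb)+\chi(-\yb)\chi(\zb)\big).
\end{equation}
This is clear for $k=1$. For $k\geq2$, let $\yb_{-i}$ omit the entry $y_i$. Then
$$
\sum_{i=1}^k(-1)^{k-i}\chi(\yb_{-i})=\chi(\yb)+(-1)^{k-1}\chi(-\yb)=:\tilde\chi(\yb).
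$$
Indeed, for alternating $\yb$, only $i=k$ or only $i=1$ contributes. If two adjacent entries have the same sign, only their two terms can contribute, and these cancel. Sorting the sum $S_{\Mb}$ by $\sigma(k)$ and $\tau(k)$ and using induction, we find
$$
S_{\Mb}=(-2)^{k-1}\,\tilde\chi(\yb)\,\tilde\chi(\zb)\,\mathbf 1\{\zb^\top\Mb^{-1}\yb<0\}.
$$
For alternating $\yb$ and $\zb$, the checkerboard signs of $\Mb^{-1}$ give $\zb^\top\Mb^{-1}\yb$ the sign of $y_1z_1$. This proves \eqref{eq:S}. For a signed positive matrix, $S$ is consequently a nonzero multiple of the indicator of two opposite orthants.

Now fix $I,J$ with complements $\bar I,\bar J$, and put
\begin{align*}
\Nb&:=(\Mb_{IJ})^{-1},&\tilde\Mb&:=\Mb_{\bar I\bar J}-\Mb_{\bar IJ}\Nb\Mb_{I\bar J},\\
\tilde\yb&:=\yb_{\bar I}-\Mb_{\bar IJ}\Nb\yb_I,&\tilde\zb&:=\zb_{\bar J}-\Mb_{I\bar J}^\top\Nb^\top\zb_J.
\end{align*}
With $\hat\yb:=-\Nb\yb_I$ and $\hat\zb:=\Nb^\top\zb_J$, block inversion gives
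\begin{align*}
q_{I\cup I',J\cup J'}-q_{IJ}&=\tilde\zb_{J'}^\top(\tilde\Mb_{I'J'})^{-1}\tilde\yb_{I'},\\
q_{I\setminus I',J\setminus J'}-q_{IJ}&=\hat\zb_{I'}^\top(\Nb_{J'I'})^{-1}\hat\yb_{J'}
\end{align*}
for added and removed index sets $I',J'$, respectively. A pair $(\sigma,\tau)$ passing through $(I,J)$ consists of an order of removal and an order of addition. Its sign is the product of their signs, up to a factor that depends only on $(I,J)$. Sorting \eqref{eq:G} by the maximal channel thus yields
\begin{equation}
\label{eq:Gpieces}
G=\sum_{I,J}\pm\,q_{IJ}\,S_{\Nb}(\hat\yb,\hat\zb)\,S_{\tilde\Mb}(\tilde\yb,\tilde\zb)
\end{equation}
almost everywhere, where $S:=1$ for an empty matrix. Since $\Nb$ and $\tilde\Mb$ are signed positive, the first statement follows.

Each entry of $\hat\yb$ involves all $y_i$ with $i\in I$, and each entry of $\tilde\yb$ involves these and one more. In fact, the coefficients are ratios of minors up to sign. So an entry can be a multiple of $\zeta=y_1$ only if $I\subseteq\{1\}$, and likewise for $\zeta'$ and $J$. As $q_{\emptyset\emptyset}=0$, only $I=J=\{1\}$ contributes to the mixed jump. This term is $\pm(\zeta\zeta')_+S_{\tilde\Mb}(\tilde\yb,\tilde\zb)/M_{11}$, and its mixed jump is $\pm2S_{\tilde\Mb}(\etab,\etab')/M_{11}$.
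\end{proof}

We now isolate this jump by shears and dilations, in the spirit of the use of dilations in \cite{PutmanSnowden}.

\begin{lem}
\label{lem:product}
Let $k\geq1$. On a bounded set, every product of two maxima of $k+1$ affine functions equals $\Phi(\hb_2(\xb))$ for an ANN \eqref{eq:ANN} with $k+1$ channels.
\end{lem}

\begin{proof}
For $k=1$, it suffices to note that $|a||b|=|ab|$ and $a|b|=|(a+c)b|-c|b|$ for large $c$. Let $k\geq2$, and let $\Nc$ be the span of the maxima of $k+1$ bilinear forms in $(\yb,\zb)$. We first show that, for some $r$ in \eqref{eq:Omega},
\begin{equation}
\label{eq:OmegaOmega}
\Omega_{k-1}(\yb)\,\Omega_{k-1}(\zb)\in\Nc.
\end{equation}
Let $\tilde\Nc$ be spanned by $\Nc$ and by all functions that are affine in $\zeta$ or affine in $\zeta'$. For rational linear forms $v(\etab)$ and $v'(\etab')$, let $t^v$ and $t^{v'}$ denote the substitutions $\zeta\mapsto\zeta+v(\etab)$ and $\zeta'\mapsto\zeta'+v'(\etab')$. They generate the group ring of $\Q^{2k-2}$, an integral domain, whose variables $t_i$ correspond to the entries of $(\etab,\etab')$. These substitutions, as well as rescalings of the entries, preserve $\Nc$ and $\tilde\Nc$.

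By Lemma~\ref{lem:G}, for generic $\etab,\etab'$, the function $G$ is continuous in $(\zeta,\zeta')$ and biaffine on the cells of a rectangular grid. With $g:=(\zeta)_+(\zeta')_+$, we thus find a finite sum
\begin{equation}
\label{eq:grid}
\sum_{v,v'}\beta_{vv'}(\etab,\etab')\,t^{jv}t^{j'v'}g\in\tilde\Nc
\end{equation}
for $j=j'=1$, where the $\beta_{vv'}$ are the mixed jumps at the grid points. They are unchanged when $\etab$ or $\etab'$ is multiplied by a positive number. Hence, \eqref{eq:grid} holds for all integers $j,j'\geq1$. Expand
$$
X\prod_{v\neq0}(X-t^v)=\sum_{j\geq1}c_jX^j,
$$
and define $c'_{j'}$ likewise. Applying $c_jc'_{j'}$ to \eqref{eq:grid} and summing over $j,j'$ eliminates all terms with $v\neq0$ or $v'\neq0$. Therefore, the ideal
$$
\Jc:=\{D\,|\,\beta_{00}\,Dg\in\tilde\Nc\}
$$
contains $\prod_{v\neq0}(1-t^v)\prod_{v'\neq0}(1-t^{v'})\neq0$.

By Lemma~\ref{lem:G}, $\beta_{00}$ depends only on the signs of its arguments. So $\Jc$ is stable under $t_i\mapsto t_i^j$ for each single $i$ and each rational $j>0$. Write a nonzero element of $\Jc$ as $\sum_\alpha t_i^\alpha D_\alpha$ with $D_\alpha$ free of $t_i$ and, after a shift, $D_0\neq0$. The same elimination gives $D_0\prod_{\alpha\neq0}(1-t_i^\alpha)\in\Jc$. After treating all $i$ in turn, we find in $\Jc$ a product of factors $1-t_i^\alpha$ with rational $\alpha\neq0$. Each factor divides $1-t_i^\nu$ for a common multiple $\nu>0$ of the exponents. Rescaling by $1/\nu$, we obtain $\prod_i(t_i-2+t_i^{-1})^{r-1}\in\Jc$ for some $r$. One more second difference in each variable annihilates the functions that are affine in $\zeta$ or $\zeta'$. Thus,
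$$
\beta_{00}\prod\nolimits_i(t_i-2+t_i^{-1})^r g\in\Nc.
$$
The factor after $\beta_{00}$ is even in each entry of $(\etab,\etab')$. Antisymmetrizing over the signs of all entries replaces $\beta_{00}$ by a multiple of the product of these signs. The multiple is nonzero, since opposite orthants in the even dimension $2k-2$ have the same sign product. This proves \eqref{eq:OmegaOmega} almost everywhere and, by continuity, everywhere.

By Lemma~\ref{lem:generators}, applied to $\max\{0,y_1,\dots,y_k\}$ on $\R^k$, a maximum of $k+1$ affine functions is a combination of functions $\Omega_j$ with $j<k$ and affine arguments. On a bounded set and for large $c$, we have
$$
\Omega_{j-1}(\zeta,\eta_1,\dots,\eta_{j-1})=\Omega_j(\zeta-rc,\eta_1,\dots,\eta_{j-1},c).
$$
So $j=k-1$ suffices, and \eqref{eq:OmegaOmega} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The directional derivative of a maximum of $k+1$ polynomials is the maximum of the differentials of the active ones. Hence, the condition is necessary. It is sufficient by Lemmas~\ref{lem:decomposition} and~\ref{lem:product}, where equality extends to all of $\Fc$ by continuity.
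\end{proof}

\subsection{Consequences for the OVF and the Q-function}

\begin{cor}
\label{cor:exact}
Assume that the subdifferentials of $V_N$ in $\interior(\Fc)$ have dimension at most $d$. Then $V_N$ is exactly described on $\Fc$ by an ANN \eqref{eq:ANN} with inputs $\hb_2(\xb)$ and $1+\max\{\lceil n/2\rceil,d\}$ channels. For a nondegenerate OCP, $\lceil n/2\rceil+1$ channels suffice.
\end{cor}

\begin{proof}
The derivative $V_N'(\xb;\cdot)$ is the support function of the subdifferential. Up to a linear form, it is a PL function of a subspace of dimension at most $d$.
\end{proof}

\begin{cor}
\label{cor:problem}
For every $V$, Problem~\ref{prob:V} has a solution with $\hb=\hb_2$ and $p=\max\{2,n\}$.
\end{cor}

\begin{proof}
For $n=1$, Theorem~\ref{thm:main} applies directly. Let $n\geq2$ and $k=n-1$. The order of $V'(\xb;\cdot)$ can exceed $k$ only at the finitely many points $\xb^\ast\in\interior(\Fc)$ where $n$ independent boundary hyperplanes of regions meet. Let $\Delta V(\xb)$ be the sum of $V'(\xb^\ast;\xb-\xb^\ast)$ over these points. Away from $\xb^\ast$, the directional derivatives of a summand are linear plus a PL function of a proper subspace. Hence, $V-\Delta V$ is admissible, and Theorem~\ref{thm:main} applies.
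\end{proof}

The substitution used in \cite[Thm.~4 and Cor.~6]{TSD2021} carries both results over to \eqref{eq:Qfun}. Indeed, inserting $\bs A\xb+\bs B\ub$ keeps all channels quadratic, and $\ell$ costs one more neuron.

\begin{cor}
The channel numbers of Corollaries~\ref{cor:exact} and~\ref{cor:problem} for $V_{N-1}$ on $\Fc$ also hold for $Q_N$ on $\{(\xb,\ub)\,|\,\bs A\xb+\bs B\ub\in\Fc\}$ with the inputs $\hb_2(\xb,\ub)$, regardless of $m$.
\end{cor}

\subsection{Optimality of the channel numbers}

A lower bound must restrict $\hb$, since $\hb=V$ solves Problem~\ref{prob:V} trivially. It turns out that smoothness is enough. We extend the alternating sums along flags from \cite{Hertrich2023,KPS} to second derivatives. For small $t>0$ and $\bs\varepsilon\in\{\pm1\}^n$, let
$$
\Bc_{\bs\varepsilon}:=\big\{\db\in\R^n\,\big|\,t^{3^i}<\varepsilon_id_i<2t^{3^i}\text{ for all }i\big\}.
$$

\begin{lem}
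\label{lem:flag}
Let $\kappa\in\{1,2\}$ and $\kappa(p-1)<n$. Let $\Psi$ be a linear combination of maxima of $p$ functions of class $C^\kappa$ near $\bs0\in\R^n$. For all small $t$, there are polynomials $q_{\bs\varepsilon}$ of degree at most $\kappa$ with $\sum_{\bs\varepsilon}\varepsilon_1\cdots\varepsilon_n\,q_{\bs\varepsilon}=0$ and
$$
\Psi(\tau\db)=q_{\bs\varepsilon}(\tau\db)+o(\tau^\kappa)\quad\text{for }\db\in\Bc_{\bs\varepsilon},\ \tau\downarrow0.
$$
\end{lem}

\begin{proof}
It suffices to treat one maximum, and we may replace its arguments by their Taylor polynomials $q_1,\dots,q_p$ of degree $\kappa$. Order the monomials $\db^{\bs\alpha}$ by increasing degree and then by increasing $\sum_i3^i\alpha_i$. This order is total for degrees up to two. For small $t$ and then small $\tau$, each nonzero $q_i-q_j$ has, at $\tau\db$, the sign of its first term. The differences span a space of dimension at most $p-1$, so they have at most $p-1$ distinct first monomials. These involve at most $\kappa(p-1)<n$ variables. Hence, the maximal polynomial $q_{\bs\varepsilon}$ is independent of some entry of $\bs\varepsilon$, and the sum vanishes.
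\end{proof}

\begin{thm}
\label{thm:lower}
For every $n$, there are OCPs \eqref{eq:OCP} with $N=1$, box constraints, and the following respective properties.
\begin{enumerate}
\item[(a)] The OVF is continuously differentiable, and Problem~\ref{prob:V} has no solution with $p\leq\lceil n/2\rceil$ and $\hb$ of class $C^2$.
\item[(b)] Problem~\ref{prob:V} has no solution with $p<n$ and $\hb$ of class $C^1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\bs1$ be the vector of ones and $\bs C:=\bs I+\bs1\bs1^\top$. Choose $\bs A=\bs B=\bs Q=\bs I$, $\bs P=\bs R=\frac12\bs C^{-1}$, $\Uc=[-1,1]^n$, $\Xc=3\,\Uc$, and $\Tc=4\,\Uc$. The terminal constraint is redundant. With $\xb=-2(\bs1+\db)$ and $\wb=\ub-\bs1$, the OVF is a quadratic polynomial plus
$$
f(\db):=\min_{\wb\in[-2,0]^n}(\wb-\db)^\top\bs C^{-1}(\wb-\db).
$$
As a squared distance to a convex set, $f$ is continuously differentiable. Let $\db\in\tau\Bc_{\bs\varepsilon}$ with $0<\tau\leq1$ and $t$ small. If $\bs\varepsilon=-\bs1$, then $f(\db)=0$. Otherwise, let $j$ be the first index with $\varepsilon_j=1$, and let $\bs e_j$ be the $j$-th unit vector. The point $\wb=\db-\frac12d_j\bs C\bs e_j$ has $w_j=0$ and $-2<w_i<0$ for $i\neq j$, and the gradient of the cost there is $-d_j\bs e_j$. So it is optimal, and $f(\db)=d_j^2/2$. In the alternating sum of these pieces, those with $j<n$ cancel, which leaves $\pm d_n^2/2\neq0$. A common polynomial does not affect this sum, and a PWA remainder does not affect the terms of order $\tau^2$. Lemma~\ref{lem:flag} thus forces $2(p-1)\geq n$.

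(b) Let $n\geq2$. Choose $\bs A=\bs Q=\bs I$, $\bs B=-\bs1$, $\bs R=1$, $\bs P=\bs0$, $\Uc=[-2,2]$, $\Tc=[-1,1]^n$, and $\Xc=4\,\Tc$. Near $(1+\lambda)\bs1$ with $0<\lambda<1$, we have $V_1(\xb)=\xb^\top\xb+(\max_ix_i-1)^2$. The directional derivative at this point is $2\lambda\max_id_i$ plus a linear form. As in \cite[Sect.~6.2]{HuXu2026}, we compare two points of the segment. We choose them such that the PWA function $\Delta V$ has the same directional derivatives at both. Subtraction shows that $\max_id_i$ has order at most $p-1$. Put $d_n=0$. The pieces of $\max\{0,d_1,\dots,d_{n-1}\}$ on the boxes $\Bc_{\bs\varepsilon}\subset\R^{n-1}$ have the alternating sum $\pm d_{n-1}$, as in (a). Lemma~\ref{lem:flag} with $\kappa=1$ gives $p-1\geq n-1$.
\end{proof}

Thus, the numbers $\lceil n/2\rceil+1$ in Theorem~\ref{thm:main} and $\max\{2,n\}$ in Corollary~\ref{cor:problem} are optimal. In particular, with $C^2$ inputs, one ReLU layer solves Problem~\ref{prob:V} for all OCPs if and only if $n\leq2$.

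\subsection{Explicit ReLU networks for $n=2$}

Our proof of Theorem~\ref{thm:main} does not bound the width. In the plane, a direct construction does.

\begin{thm}
\label{thm:plane}
Let $n=2$. One hidden ReLU layer with inputs $\hb_2(\xb)$ and width at most $9s$ solves Problem~\ref{prob:V}. If $V$ is differentiable in $\interior(\Fc)$, then a width of at most $12s$ suffices to describe $V$ exactly.
\end{thm}

\begin{proof}
An \emph{edge} is an intersection of two regions of positive length, and a \emph{vertex} is an endpoint of an edge in $\interior(\Fc)$. Let there be $n_e$ edges and $n_v$ vertices. Euler's formula reads $n_v-n_e+s=1$. By convexity of the regions, at least three edges meet at each vertex. So $3n_v\leq2n_e$ and $n_e\leq3s-3$.

For the first statement, we keep only the quadratic parts of all polynomials below. The \emph{jump} across a line $\{a=0\}$ is the piece on the side $a>0$ minus the piece on the other side. It is divisible by $a$, and for differentiable $V$ by $a^2$. The \emph{defect} of a line at a point is the sum of the two changes of the piece that occur when we cross the line while circling the point counterclockwise. Up to sign, it is the change of the jump along the line. The defects at a point sum to zero, and $V$ has defects only at vertices.

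Let $\{a_i=0\}$, $i=1,\dots,j$, be the distinct lines that carry the edges at a vertex. The neuron $(a_ia_l)_+$ with $i\neq l$ has the defects $\pm2a_ia_l$ on its two lines at this vertex, and no others. The defect of $V$ on line $i\geq3$ is a combination of $a_ia_1$ and $a_ia_2$, so two neurons remove it. The remaining defects on lines $1$ and $2$ are opposite and hence multiples of $a_1a_2$. One more neuron removes both. This takes $2j-3$ neurons per vertex and at most $4n_e-3n_v=n_e+3s-3$ in total.

On each of the at most $n_e$ lines $\{a=0\}$, the jump is now a fixed product $ab$ with affine $b$. Choose $c$ with $b+c>0$ on $\Fc$. Subtracting $(a(b+c))_+$ removes the quadratic part of the jump, and adding $c\,(a)_+$ removes the rest. Afterwards, all pieces (or their quadratic parts) coincide, and one neuron that is active on all of $\Fc$ accounts for them. The two widths are at most $2n_e+3s-2\leq9s$ and $3n_e+3s-2\leq12s$.
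\end{proof}

\section{Illustrative examples}
\label{sec:examples}

\subsection{A two-dimensional PWQ function}

The planar example in \cite{TSD2021} is
$$
V(\xb)=x_1^2+x_2^2+(-x_1)_+^2+(-x_2)_+^2
$$
on $|x_1|+|x_2|\leq1$. There, Problem~\ref{prob:V} is solved with eight neurons. All defects of this function vanish, so only the last step in the proof of Theorem~\ref{thm:plane} is needed. We obtain
$$
V(\xb)=(x_1^2+x_2^2)_++\sum_{i=1}^2\big((x_i^2-2x_i)_+-2(-x_i)_+\big).
$$
Three neurons solve Problem~\ref{prob:V}, and five describe $V$ exactly.

\subsection{Cancellation of a curved kink}

Let $k=2$, $M_{11}=2$, and $M_{12}=M_{21}=M_{22}=1$. With $q:=y_1z_1-y_1z_2-y_2z_1+2y_2z_2$, the network \eqref{eq:G} reads
\begin{align*}
G={}&\max\{0,\tfrac12y_1z_1,q\}-\max\{0,y_1z_2,q\}\\
&-\max\{0,y_2z_1,q\}+\max\{0,y_2z_2,q\}.
\end{align*}
Differences of consecutive channels factor. For instance, $q-y_2z_2=(y_1-y_2)(z_1-z_2)$. The only curved kinks lie on $\{q=0\}$, where a neuron has a kink if its middle channel is negative. Their total weight is
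$$
-\tfrac12(\sgn y_1-\sgn y_2)(\sgn z_1-\sgn z_2).
$$
At generic points, this is nonzero only if $y_1y_2<0$ and $z_1z_2<0$. But then all four terms of $q$ have the same sign, so $q\neq0$. Hence, the curved kinks cancel, as Lemma~\ref{lem:G} predicts.

\section{Conclusions and Outlook}
\label{sec:conclusion}

We determined how many channels one hidden layer needs, in the worst case, for the OVF of linear MPC on a bounded domain. The number is $\lceil n/2\rceil+1$ for differentiable OVFs (Thm.~\ref{thm:main}) and $\max\{2,n\}$ for arbitrary OVFs up to a PWA remainder (Cor.~\ref{cor:problem}). Quadratic monomials attain these numbers, and no smooth inputs do better (Thm.~\ref{thm:lower}). The same numbers suffice for the Q-function.

Two questions remain. For $n\geq3$, we have not bounded the width, and the sum \eqref{eq:G} alone has $(k!)^2$ terms. It is open whether the minimal number of channels forces a large width. Moreover, our results concern representation only, and the effect of these topologies on training has yet to be studied.

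\end{document}
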